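# Retention capacity of neural networks with short-term depression and facilitation: the logarithmic cost of strong depletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state theory assigns to a Hebbian network with dynamic synapses the capacity $0.138\,\mathrm{SNR}$, where the signal-to-noise ratio $\mathrm{SNR}$ equals one if facilitation balances depression. We ask up to what load such a network actually stays in a memory. We consider a large, fully connected network with unbiased random patterns and noiseless parallel dynamics. It starts at a pattern, with the active synapses in their steady state, and must keep an overlap of at least $3/4$ at all times. Let $R$ be the factor by which sustained firing depletes the synaptic resources. We prove that, in the worst case over the synaptic states of the silent neurons, this retention capacity is asymptotic to $\mathrm{SNR}/[2\ln(R+R^2\,\mathrm{SNR})]$ as $R\to\infty$, although retrieval fixed points exist up to a constant times $\mathrm{SNR}$. If the silent neurons start at rest and the steady efficacy is at most the static one, the capacity still has order $\mathrm{SNR}/\ln R$. In particular, balanced synapses give exactly the fixed points of the Hopfield model, yet their retention capacity tends to zero as both synaptic time constants grow.

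## 1 Introduction and model

A network with Hebbian synapses can store a number of random patterns proportional to its size (Hopfield, 1982). For static synapses, mean-field theory puts the largest number of patterns per neuron near $0.138$ (Amit et al., 1985). At small positive loads it has been proved that a fixed point lies near a given pattern (Newman, 1988), and that the dynamics started at the pattern stays near it (Komlós and Paturi, 1988). Cortical synapses, however, weaken or strengthen with recent presynaptic activity (Tsodyks et al., 1998).

The effect of these processes on the capacity has mainly been computed from steady states. Depression was found to lower the capacity (Bibitchkov et al., 2002; Torres et al., 2002), but to leave it unchanged at zero temperature if the thresholds are rescaled (Matsumoto et al., 2007; see also Otsubo et al., 2011). Mejias and Torres (2009) added facilitation. Their theory, later applied at positive temperature (Mejias et al., 2012), involves the synapse only through its steady efficacy. It predicts an optimal release probability, at which the two processes cancel and the static capacity is restored.

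That prediction assumes that the noiseless network reaches a fixed point. At any positive load, however, a few neurons fire by mistake, and their synapses have not been depleted. Can these rare but strong spikes throw the network out of a memory whose fixed point exists? We show that they can when the depletion is strong, and we find the asymptotic load at which this first becomes possible. For slow synapses, the predicted optimum is then beaten in retention capacity, by an unbounded factor, by a smaller release probability.

We use the model of Mejias and Torres (2009) at zero temperature. There are $N$ neurons $s_i\in\{0,1\}$ and $M=\lfloor\alpha N\rfloor$ patterns $\xi_i^\mu=(1+\epsilon_i^\mu)/2$, where the $\epsilon_i^\mu$ are independent fair signs. The weights are $J_{ij}=N^{-1}\sum_\mu\epsilon_i^\mu\epsilon_j^\mu$ for $i\ne j$, and $J_{ii}=0$. Neuron $i$ fires at time $t+1$ if

$$\sum_j J_{ij}\,\big[y_j(t)-b/2\big],\qquad y_j=x_jF_js_j, \tag{1}$$

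is positive. It is silent if (1) is negative, and keeps its state otherwise. The original threshold is $b=1$, which is meant in the abstract; we allow any real $b$ in order to cover rescaled thresholds. The synaptic variables obey

$$x_j(t+1)=x_j+\frac{1-x_j}{\tau_r}-UF_jx_js_j,\qquad F_j(t+1)=F_j+\frac{1-F_j}{\tau_f}+(1-UF_j)s_j, \tag{2}$$

with the right sides evaluated at time $t$. We assume $0<U\le1$ and $\tau_r\ge2$. We also assume either $\tau_f\ge2$ or $\tau_f=0$, the latter meaning $F_j\equiv1$. Put

$$\gamma=U\tau_r,\qquad \gamma'=\frac{1+\tau_f}{1+U\tau_f},\qquad R=1+\gamma\gamma',\qquad g=\frac{\gamma'}{R}.$$

The steady state is $(x,F)=(1,1)$ for a silent neuron and $(1/R,\gamma')$ for a firing one. Thus $R$ is the depletion factor and $g$ is the steady efficacy. Equations (2) preserve the bounds $0\le x\le1$ and $1\le F\le\min(1+\tau_f,1/U)$, and this minimum lies in $[\gamma',2\gamma']$. Finally, let

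$$\lambda=1-\frac bg,\qquad \mathrm{SNR}=\frac1{1+\lambda^2},\qquad a=\frac{\alpha}{\mathrm{SNR}},\qquad Q=R+R^2\,\mathrm{SNR}.$$

For $b=1$, the closed mean-field equation of Mejias and Torres (2009) predicts retrieval for $a<0.138$.

We study the pattern $\xi=\xi^1$ and write $\epsilon=\epsilon^1$. A neuron is called *on* if $\xi_i=1$ and *off* otherwise, whatever its current state. The overlap is $m(t)=N^{-1}\sum_i\epsilon_i(2s_i(t)-1)$. A start is *admissible* if

- $s(0)=\xi$;
- the on neurons have $(x,F)=(1/R,\gamma')$;
- the off neurons have $(x,F)\in[0,1]\times[1,\gamma']$.

All admissible starts produce the same initial currents. The *rested* start is the one in which every off neuron has $x=F=1$.

The pattern is *retained* if $m(t)\ge3/4$ for all $t\ge0$. The *retention capacity* $\alpha_c$ is the supremum of those $\alpha'$ such that, for each $\alpha<\alpha'$, the pattern is retained from every admissible start with high probability. The capacity $\alpha_c^{\rm rest}\ge\alpha_c$ is defined in the same way from the rested start alone. Throughout, "with high probability" (w.h.p.) and $o(1)$ in the proofs refer to $N\to\infty$ with all other parameters fixed.

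## 2 Analysis of the local field

For $f,f'\in\mathbb R^N$ let $\langle f,f'\rangle=N^{-1}\sum_if_if'_i$, and normalize the norms $\|f\|_p$ likewise. The *density* $|A|$ of a set of neurons is its size divided by $N$. Let $\eta_i=(\epsilon_i^2,\dots,\epsilon_i^M)$ and $w(f)=N^{-1}\sum_jf_j\eta_j$. On $\mathbb R^{M-1}$ we use the ordinary Euclidean and maximum norms $|w|$ and $|w|_\infty$. Writing $\alpha$ also for $M/N$, we have

$$(Jf)_i=\epsilon_i\langle\epsilon,f\rangle+\eta_i\cdot w(f)-\alpha f_i. \tag{3}$$

Multiplied by $2/g$, the field (1) becomes

$$H=Jv=H^0+Jd,\qquad v=v^0+d,\qquad v_j^0=\epsilon_j+\lambda,\qquad d_j=2\Big(\frac{y_j}{g}-\xi_j\Big), \tag{4}$$

where $H^0=Jv^0$. We put $w^0=w(v^0)$. The whole history of the network enters through the deviation $d$, and our estimates will be uniform in $d$.

In any state, let $p^+$ be the density of firing off neurons and $p^-$ that of silent on neurons, so that $m=1-2p^+-2p^-$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constant $a_0>0$ is taken small enough for all the arguments below.

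We need three classical facts about $X=\eta\cdot w$, where $\eta$ is a vector of independent fair signs. Let $Z$ be a standard Gaussian variable.

- *Hoeffding:* $P(X\ge z)\le\exp(-z^2/2|w|^2)$ for $z>0$.
- *Berry–Esseen:* the distribution functions of $X$ and $|w|Z$ differ by at most $C|w|_\infty/|w|$.
- *Kolmogorov* (Ledoux and Talagrand, 1991, Lemma 8.1): there is an absolute $C_1$ such that $P(X>z)\ge\exp(-1.01z^2/2|w|^2)$ whenever $z\ge C_1|w|$ and $C_1z|w|_\infty\le|w|^2$, with $w\neq0$.

We also need two facts about $n\le N$ independent samples from a law $P$, and a class of sets of Vapnik–Chervonenkis (VC) dimension at most $V$, where $1\le V\le N$. Let $n_A$ count the samples in $A$. With probability at least $1-Ce^{-u}$, every $A$ in the class satisfies

$$|n_A-nP(A)|\le C\sqrt{N(V+u)}, \tag{5}$$

$$n_A\le2nP(A)+CD,\qquad nP(A)\le2n_A+CD,\qquad D=V\ln(eN/V)+u. \tag{6}$$

Bound (5) follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. Bound (6) follows from Boucheron et al. (2005, Theorem 5.1) and Sauer's lemma.

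**Lemma 1.** *Let $a\le1$.*

*(a) Let $I$ be a deterministic block of neurons whose density tends to $1/B$. Put $w^I=w(v^01_I)$, and $\zeta_i^I=N^{-1}\sum_{j\in I\setminus\{i\}}v_j^0\,\eta_i\cdot\eta_j$ for $i\in I$. Then, in probability, $|w^I|_\infty\to0$ and $|w^I|^2\to a/B$. The empirical law of $(\epsilon_i,\zeta_i^I)_{i\in I}$ converges, with its moments, to that of a fair sign and an independent $\sqrt{a/B}\,Z$. When $I$ is the whole network, $H_i^0=\epsilon_i+\zeta_i^I+o(1)$ uniformly in $i$.*

*(b) Put $\phi(k)=k\ln(e/k)$ and $\kappa(k)=C\big(\sqrt{\alpha\phi(k)}+\phi(k)\big)$. W.h.p., for all $k\le1$ and all $f,f'$ with supports of density at most $k$,*
$$|\langle f,Jf'\rangle|\le\kappa(k)\|f\|_2\|f'\|_2 .$$

*(c) W.h.p., for every intersection $A$ of two half-spaces, the density of on neurons with $\eta_i\in A$ is within $C\sqrt\alpha$ of $\frac12P(\eta\in A)$. The same holds for the off neurons.*

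*Proof.* (a) Condition on $\epsilon$, whose mean over $I$ tends to zero. The coordinates of $w^I$ are independent sums of signs, with variance $(1+\lambda^2+o(1))/(BN)$. Hoeffding's and Chebyshev's inequalities give the first two limits.

For $i\ne i'$, the pair $(\zeta_i^I,\zeta_{i'}^I)$ is a sum of $M-1$ independent centred vectors. The two coordinates of each have the variance just given, covariance $O(N^{-2})$ and fourth moments $O(N^{-2})$. By Lyapunov's theorem the pair converges to two independent Gaussians. All its moments are bounded, by Hoeffding's inequality conditionally on $\eta_i$ or $\eta_{i'}$. Empirical averages therefore have the stated limiting means and vanishing variances. The last assertion follows from (3).

(b) For an $M\times n$ matrix $G$ of independent fair signs,
$$\|G^{\mathsf T}G-M\,\mathrm{Id}\|\le C\big(\sqrt{M(n+u)}+n+u\big)$$
with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the pattern entries of each set of $n$ neurons, with $u=2n\ln(eN/n)$. The total probability of failure is at most $2\sum_{n=1}^N(n/eN)^n\to0$. Now use the set formed by the two supports.

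(c) This is (5), since the class has VC dimension at most $CM$. ∎

A bounded deviation of small mass changes few fields appreciably.

**Lemma 2.** *Assume the event in Lemma 1(b). Let $1/N\le k\le1/2$, $\|d\|_\infty\le L$, $\|d\|_1\le Lk$ and $\delta>4L\kappa(k)$. Then $\{i:|(Jd)_i|\ge\delta\}$ has density at most $4kL\kappa(k)/\delta$.*

*Proof.* The vector $d$ is a convex combination of vectors bounded by $L$ and supported on $\lceil kN\rceil\le2kN$ sites. For $|A|\le2k$, Lemma 1(b) with $f=1_A\operatorname{sign}(Jd)$ gives
$$\langle1_A,|Jd|\rangle\le2kL\kappa(2k)\le4kL\kappa(k)<k\delta .$$
So the set in question has no subset with density in $[k,2k]$. We may therefore take $A$ to be the whole set. ∎

A large deviation erases the overlap in one step, either by reversing the signal or by drowning it in crosstalk.

**Lemma 3.** *There is an absolute $C_0$ with the following property. Let $a\le a_0$. W.h.p., for every $d$ satisfying*

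*(i) $\|d\|_1\ge6$ and $\langle\epsilon,d\rangle\le-\frac12\|d\|_1$, or*

*(ii) $a\alpha\|d\|_2^2\ge\ln(1/\alpha)\,(1+\|d\|_1)^2$,*

*the state produced by the field $H^0+Jd$ has $p^\pm\ge(1-C_0\sqrt a)/4$. Hence its overlap is at most $C_0\sqrt a\le1/5$.*

*Proof.* Put $\Lambda=1+\|d\|_1$, $w=w(v)$, $X=\eta\cdot w$ and $z=\langle\epsilon,v\rangle+\Lambda/8$. Since $\|\alpha v\|_1\le2a\Lambda$, we have $\alpha|v_i|\le\Lambda/8$ outside a set of density $16a$. By (3), any other neuron can be correct only if $-\epsilon_i\eta_i\cdot w\le z$. By Lemma 1(c), it suffices to show that $P(X\le z)\le\frac12+C\sqrt a$.

In case (i), $z\le2-\|d\|_1/2+\Lambda/8<0$, and $X$ is symmetric.

In case (ii), choose $k=c\alpha/\ln(1/\alpha)$ so that $\kappa(2k)\le\alpha/4$. As in compressed sensing (Candès et al., 2006), sort the entries of $d$ by decreasing modulus and cut them into groups of $\lceil kN\rceil$. Entries of a later group are bounded by the mean modulus in the preceding group. The $2$-norms of the groups therefore sum to at most $\|d\|_2+\|d\|_1/\sqrt k$. Lemma 1(b) then gives
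$$|\langle d,Jd\rangle|\le\tfrac\alpha2\big(\|d\|_2^2+\|d\|_1^2/k\big).$$
By (3) and (ii),
$$|w(d)|^2=\alpha\|d\|_2^2+\langle d,Jd\rangle-\langle\epsilon,d\rangle^2\ge\tfrac\alpha2\|d\|_2^2-C\Lambda^2\ln(1/\alpha)\ge\frac{\Lambda^2}{4a}.$$
As $|w^0|\le1$, it follows that $|w|\ge\Lambda/(4\sqrt a)$. Also $|w|_\infty\le\Lambda$ and $z\le3\Lambda$. The Berry–Esseen bound finishes the proof. ∎

The last lemma is needed only for the rested start. It says that false spikes can be suppressed only by a deviation of some minimum size, and that such a deviation causes too few missed spikes to sustain itself.

**Lemma 4.** *Let $\lambda\le0$, $a\le a_0$ and $q=e^{-1/a}$. W.h.p. the following holds for every $d$ such that*

- *$d_j\ge-2$ for all $j$, and $\|d\|_2\le q^{-2}\max(1,\|d\|_1)$;*
- *the restriction of $d$ to the off neurons has $1$-norm at most $q$ and support of density at most $q$.*

*If the state produced by $H^0+Jd$ has $p^+\le q^5$, then $\|d\|_1>q^3$ and $p^-\le\|d\|_1/6$.*

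*Proof.* Set $\delta=1/400$ and $B=10/\delta^2$. We first choose a small absolute constant $\ell_0$, and then choose $a_0$.

*Case 1: $\|d\|_1\le\ell_0$.* Let $\ell$ be the smallest of $q^3,2q^3,4q^3,\dots$ that is at least $\|d\|_1$, and put $k=\ell^{3/2}>q^5$. Choose a set $S$ of $\lfloor kN\rfloor$ sites containing all those with $|d_j|>\ell^{-1/2}$, and let $d'=d1_S$. Since $\ell^{-1/2}\kappa(\ell^{3/2})\to0$ as $\ell\to0$, Lemma 2 gives $|J(d-d')|<\delta$ outside a set of density $k$.

Divide the network into $B$ fixed blocks of equal size, up to rounding. By Lemma 1(a), the neurons with $|\zeta_i^I|\ge\delta$, where $I$ is their own block, have total density at most $q^5+o(1)\le k$. Hence, outside a set of total density $3k$ that contains $S$,

$$|H_i-\epsilon_i-\eta_i\cdot W_I|<0.01\quad(i\in I),\qquad W_I=w^0-w^I+w(d'). \tag{7}$$

We now use the idea of sample compression (Floyd and Warmuth, 1995). Fix $I$ and $S$, and condition on $\epsilon$ and on all $\eta_j$ with $j\notin I\setminus S$. Then $W_I$ lies in a known subspace of dimension at most $kN+1$. Half-spaces with normals in this subspace have VC dimension at most $kN+2$. Apply (6) separately to the on and off neurons of $I\setminus S$, with $u=2N\phi(k)$. There are at most $e^{N\phi(k)}$ sets $S$ and finitely many choices of $I$ and $\ell$. So w.h.p. (6) holds for all of them, with $D\le CN\phi(k)$.

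Put $X=\eta\cdot W_I$ and $\sigma=|W_I|$, and note that $|W_I|_\infty\le2\ell$. The off neurons of $I\setminus S$ have density at least $1/(3B)$. Those that satisfy (7) and $\eta_i\cdot W_I>1.01$ fire. Therefore
$$P(X>1.01)\le CB\big(q^5+\phi(k)\big)\le\ell^{4/3}.$$
We claim that this forces

$$\sigma^2\le\frac1{2.5\ln(1/\ell)}. \tag{8}$$

Suppose (8) fails. If $C_1\sigma\le1.01$, Kolmogorov's inequality gives $P(X>1.01)\ge\ell^{1.3}$. Otherwise the Berry–Esseen bound gives $P(X>1.01)\ge c$. Both are impossible for small $\ell_0$.

By (8) and Hoeffding's inequality, $P(X\le-0.99)\le\ell^{1.2}$. Using (6) and (7) for the on neurons and summing over the blocks, we obtain
$$p^-\le2\ell^{1.2}+CB\phi(k)\le\ell/12 .$$
It remains to exclude $\|d\|_1\le q^3$, since otherwise $\ell\le2\|d\|_1$.

If $\|d\|_1\le q^3$, then (8) reads $\sigma^2\le a/7.5$. The vector $f_i=\eta_i\cdot w^0$ has $\|f\|_4\le C\sqrt a\le1$, by Lemma 1(a). Hölder's inequality gives
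$$|w^0\cdot w(d')|=|\langle f,d'\rangle|\le\|d\|_{4/3}\le\big(\|d\|_1\|d\|_2\big)^{1/2}\le\sqrt q .$$
Thus $\sigma\ge(a-2\sqrt q)^{1/2}-\sqrt{a/B}-o(1)\ge\sqrt a/2$, a contradiction.

*Case 2: $\|d\|_1>\ell_0$.* Only the bound on $p^-$ needs proof, and we may assume $\|d\|_1\le4$. Write $o_a(1)$ for terms that, w.h.p. and uniformly in $d$, are bounded by a function of $a$ vanishing as $a\to0$. It suffices to prove $p^-\le\|d\|_1/8+o_a(1)$.

Put $w=w(v)$, $z=\langle\epsilon,v\rangle-\alpha$, $X=-\eta\cdot w$ and $X_i=-\eta_i\cdot w$. As $\lambda\le0$, equation (3) gives
$$H_i\ge\epsilon_iz-X_i-\alpha d_i .$$
An off neuron with $d_i=0$ and $-X_i>z$ fires. Lemma 1(c) and the symmetry of $X$ therefore give $P(X>z)\le r$, where $r=C\sqrt a$.

An on neuron can be silent only if $X_i\ge z-\alpha d_i$. Those with $X_i>z$ or $\alpha d_i>r$ have density $o_a(1)$. All other silent on neurons satisfy

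$$d_i\ge0\quad\text{and}\quad\eta_i\in E:=\{X\ge z-r\}. \tag{9}$$

Let $G=\{\mu:|w_\mu|>r\}$ have $n$ elements, and put $\chi_\mu=-\operatorname{sign}(w_\mu)\eta_\mu$ for $\mu\in G$. Changing $\chi_\mu$ from $-1$ to $1$ raises $X$ by more than $2r$. Hence

$$P\big(E\cap\{\chi_\mu=-1\}\big)\le P(X>z)\le r. \tag{10}$$

In each of the following situations $P(E)=o_a(1)$, and we are done.

- If $n\ge n_0:=\lceil\log_2(1/r)\rceil$, then (10) gives $P(E)\le(n_0+1)r$.
- If $\sum_{\mu\notin G}w_\mu^2\ge r$, the Berry–Esseen bound for these coordinates gives $P(z-r\le X\le z)\le C\sqrt r$.
- If $\sum_{\mu\notin G}w_\mu^2<r$ and $\sum_{\mu\in G}|w_\mu|\le z-r-r^{1/4}$, Chebyshev's inequality gives $P(E)\le\sqrt r$.

So assume $n<n_0$ and $\sum_{\mu\in G}|w_\mu|\ge z-o_a(1)$. Evaluating at $\eta_i$, regard each $\chi_\mu$ as a vector indexed by the neurons. Let $A$ be the set of on neurons with $\chi_\mu=1$ for all $\mu\in G$, and let $\nu=\|1_A\min(d,0)\|_1$. Since $d\ge-2$, the neurons of $A$ with $d_i<0$ have density at least $\nu/2$. By (9), (10) and Lemma 1(c),

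$$p^-\le2^{-n-1}-\nu/2+o_a(1). \tag{11}$$

On the other hand, $|w_\mu|=-\langle\chi_\mu,d\rangle+o(1)$ and $z=1+\langle\epsilon,d\rangle+o_a(1)$. The vector $\epsilon+\sum_{\mu\in G}\chi_\mu$ equals $n+1$ on $A$, and has modulus at most $n-1$ on the other on neurons. The off neurons contribute at most $(n+1)q$ to its product with $d$. Thus
$$1\le-\Big\langle\epsilon+\sum_{\mu\in G}\chi_\mu,\,d\Big\rangle+o_a(1)\le(n+1)\nu+\max(n-1,0)\,\|d\|_1+o_a(1).$$
Multiplying by $2^{-n-1}$ gives $2^{-n-1}\le\nu/2+\|d\|_1/8+o_a(1)$. With (11), this proves the claim. ∎

## 3 Results

We first check that depletion does not remove the retrieval fixed points. The argument is the energy barrier of Newman (1988).

**Proposition 1.** *If $\alpha\le a_0\,\mathrm{SNR}$, then w.h.p. the full dynamics has a fixed point with $m\ge3/4$.*

*Proof.* Consider states in which every synapse is at its steady value. If $A$ is the set of wrong neurons, then $d=-2\epsilon1_A$. Put $\mathcal E(A)=-\langle H^0,d\rangle-\frac12\langle d,Jd\rangle$. Flipping neuron $i$ changes $\mathcal E$ by $2(2s_i-1)H_i/N$.

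Fix an absolute $k\le1/8$ with $\kappa(k)\le1/4$ for all $\alpha\le1$, and minimize $\mathcal E$ over sets of at most $\lfloor kN\rfloor$ neurons. For a set of exactly this size, Lemma 1 gives
$$\mathcal E(A)\ge\tfrac32k-2\sqrt{ka}-o(1)>0=\mathcal E(\emptyset).$$
So the minimizer is smaller, and no flip lowers its energy. It is therefore a fixed point. ∎

The retention capacity is lower. Informally, a fraction $p\approx e^{-1/(2a)}$ of the neurons errs in the first step, and a false spike can weigh $R$ times as much as a steady one. False spikes then lower the signal by about $Rp$, and raise the crosstalk variance by the relative amount $R^2\,\mathrm{SNR}\,p$. This suggests a threshold at $Qp\approx1$, which we now establish.

Call an admissible start *primed* if every off neuron has $xF\ge\gamma'/13$. Such starts always exist, and they arise naturally in two important cases.

- Without facilitation, the rested start is primed.
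- If $\tau_f\ge\tau_r$, let the whole network fire steadily, and then impose the pattern for $\lceil\tau_r\rceil$ steps. The off neurons reach $x\ge1-1/e$ and $F\ge\gamma'(1-1/\tau_r)^{\tau_r+1}\ge\gamma'/8$, so this start is primed.

**Theorem 1.** *For all parameter values, $\alpha_c\ge c\,\mathrm{SNR}/\ln(2R)$. Moreover, for each $\delta\in(0,1)$ there is $R_\delta$, depending on $\delta$ alone, such that the following hold when $R\ge R_\delta$.*

*(a) If $a\le(1-\delta)/(2\ln Q)$, then w.h.p. $m(t)\ge1-2/Q$ for all $t$ and all admissible starts.*

*(b) If $(1+\delta)/(2\ln Q)\le a\le a_0$, then w.h.p. $m(2)\le C_0\sqrt a\le1/5$ for all primed starts.*

*Consequently, as $R\to\infty$ and uniformly in the other parameters,*

$$\alpha_c\sim\frac{\mathrm{SNR}}{2\ln\big(R+R^2\,\mathrm{SNR}\big)}. \tag{12}$$

*Proof.* Equations (2) can be written as

$$\begin{aligned}F(t+1)-\gamma'&=\rho_F\,(F-\gamma')-(1-UF)(1-s),\\ x(t+1)-1/R&=\rho_x\,(x-1/R)+Ux\,(\gamma'-Fs),\end{aligned} \tag{13}$$

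where $\rho_F=1-1/\tau_f-U$ and $\rho_x=1-1/\tau_r-U\gamma'$. The first equation is dropped if $\tau_f=0$. Both factors lie in $[-1/2,1)$, so $1-|\rho|\ge(1-\rho)/3$. Also $1-\rho_F\ge1/\gamma'$ and $1-\rho_x\ge U\gamma'$.

*Retention.* Suppose that the density of errors has been at most $k$ at every time up to $t$. Summing the geometric series in (13), with norms restricted to the on neurons, we find successively
$$\|F-\gamma'\|_1\le3\gamma'k,\qquad\|\gamma'-Fs\|_1\le4\gamma'k,\qquad\|x-1/R\|_1\le12k$$
at all these times. Since $y-g=\gamma'(x-1/R)-x(\gamma'-Fs)$, the on neurons contribute at most $32Rk$ to $\|d(t)\|_1$. We always have $\|d\|_\infty\le4R$, and an off neuron contributes only while it fires. Hence $\|d(t)\|_1\le36Rk$. This bound holds even if different neurons err at different times.

Fix a margin $\vartheta\in(0,1)$ and take $k=\exp[-(1-\vartheta)^2/(2a)]$, with $a\le1$. By Lemma 1(a) and $P(Z>z)\le\frac12e^{-z^2/2}$, the neurons with $\epsilon_iH_i^0\le\vartheta$ have density at most $2k/3$ w.h.p. Any other error at time $t+1$ requires $|(Jd)_i|\ge\vartheta$. Since $\alpha\le\mathrm{SNR}$,
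$$R\,\kappa(9k)\le C\big(\sqrt{Q\phi(k)}+Q\phi(k)\big).$$
Apply Lemma 2 with $L=4R$ and with $9k$ in place of $k$. The other errors have density at most $k/3$, provided that

$$Q\,\phi(k)\le c\,\vartheta^2. \tag{14}$$

By induction, (14) implies $m(t)\ge1-2k$ for all $t$.

If $\vartheta=1/2$ and $a\le c/\ln(2R)$ with $c$ small, then (14) holds because $Q\le2R^2$. This proves the first assertion. Under the hypothesis of (a), take $\vartheta=\delta/3$. Then $k\le Q^{-1/(1-\vartheta)}$, so (14) holds for large $Q$.

*Loss.* For (b), Lemma 1(a) shows that $p=p^+(1)$ tends to $\frac12P(Z>1/\sqrt a)$. Thus $p\ge Q^{-1+\delta/3}$ w.h.p., once $Q$ is large. A silent step does not lower $x$ and at most halves $F$. At time $1$ we therefore have $d_j\ge R/13$ for each false spike, $d_j=-2$ for each missed spike, and $d_j=0$ otherwise. In particular, $\langle\epsilon,d\rangle=-\|d\|_1$.

If $\|d\|_1\ge6$, Lemma 3(i) applies. Otherwise $Rp\le78$, and
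$$R^2\,\mathrm{SNR}\,p=Qp-Rp\ge\tfrac12Q^{\delta/3}.$$
This gives $\mathrm{SNR}\ge Q^{-2}$, and hence $\alpha\ge Q^{-3}$. For large $Q$ it follows that
$$a\alpha\|d\|_2^2\ge\frac{a^2R^2\,\mathrm{SNR}\,p}{169}\ge\frac{c\,Q^{\delta/3}}{(\ln Q)^2}\ge49\ln(1/\alpha),$$
so Lemma 3(ii) applies. ∎

For purely depressing synapses we can also show that the loss persists. Take $\tau_f=0$, $U\le1/2$ and the rested start, with $R$ large and $a$ as in (b). Then $m(t)\le C_0\sqrt a$ throughout $2\le t\le(\ln R)/(4U)$. Indeed, in this range the off neurons have $x\ge(1-U)^t\ge R^{-1/2}$. The on neurons have $x\le1/R+t/\tau_r$, and hence $|d_j|\le2+\ln R$. If $p^+(t)\ge1/5$, the off neurons contribute at least $\frac25\sqrt R$ to $\|d\|_1$. Lemma 3(i) then applies again, and gives $p^+(t+1)\ge1/5$.

With facilitation, one may suspect that the loss comes only from the priming. For balanced synapses, the first spike of a rested neuron has exactly the static weight. The next result shows that the network nevertheless primes itself.

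**Theorem 2.** *Let $b=1$, $g\le1$ and $100/\ln R\le a\le a_0$. From the rested start, w.h.p. $m(t)\le C_0\sqrt a\le1/5$ for some $t\le\lceil e^{48/a}\rceil$. Hence, for $b=1$, $g\le1$ and $R$ above an absolute constant,*
$$c\,\frac{\mathrm{SNR}}{\ln R}\le\alpha_c^{\rm rest}\le100\,\frac{\mathrm{SNR}}{\ln R}.$$

*Proof.* The lower bound is contained in Theorem 1. Put $q=e^{-1/a}$ and $T=\lceil q^{-48}\rceil$.

If $g\le q$, the false spikes at time $1$ have density at least $3q$, and each has $d_j=2/g$. Lemma 3(i) then applies at once. So assume $g>q$. Then $\alpha\ge ag^2\ge q^3$ and $\gamma'=gR\ge q^{-99}$, so that $T^2/\gamma'\le4q^3$. Both $\tau_f$ and $1/U$ are at least $\gamma'-1$. So is $\tau_r$, because $\gamma'\le R\le1+\tau_r$.

*Off neurons.* Suppose an off neuron has fired $n$ times before a time $t<T$. Up to then $F\le1+n\le2T$. Thus
$$x(t)\ge1-2UT^2\ge\tfrac12,\qquad F(t)\ge1+n\,(1-2UT-T/\tau_f)\ge1+n/2 .$$
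A spike at time $t$ therefore has $d\ge(n+1)/2$. If neuron $j$ fires $n_j$ times before time $T$, then

$$\sum_{t<T}d_j(t)\ge n_j^2/4. \tag{15}$$

*On neurons.* Suppose an on neuron misses $n_j$ spikes before time $T$. We claim that

$$\sum_{t<T}|d_j(t)|\le5n_j. \tag{16}$$

This is clear if $n_j=0$, so let $n_j\ge1$ and put $\Delta=x-1/R$. Now $\rho_F\ge0$, so (13) gives $\gamma'-T\le F\le\gamma'$, and then $\Delta(t+1)\ge\rho_x\Delta(t)$. We also have $\Delta\le T/\tau_r$ and $\rho_x\ge-1/\tau_r$. Considering the two signs of $\rho_x$ separately, we get $\Delta\ge-T/\tau_r^2$ up to time $T$.

Since $R\le2\tau_r$, every emitted spike has $y/g\ge1-CT/\gamma'$. Next, summing the equation for $x$ gives
$$U\sum_{t<T}(y-g)=-\Delta(T)-\frac1{\tau_r}\sum_{t<T}\Delta(t)\le\frac{2T}{\tau_r^2}.$$
As $Ug=(1-1/R)/\tau_r\ge1/(2\tau_r)$, this yields $\sum_{t<T}(y/g-1)\le4T/\tau_r$. The negative terms of this sum have total modulus at most $n_j+CT^2/\gamma'$. Therefore
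$$\sum_{t<T}|y/g-1|\le2n_j+CT^2/\gamma'\le\tfrac52n_j,$$
which is (16).

*Time averages.* Let $\ell^+(t)$ and $\ell^-(t)$ be the contributions of the off and on neurons to $\|d(t)\|_1$. A bar denotes the average over $0\le t<T$. By (15), the Cauchy–Schwarz inequality and (16),

$$\overline{\ell^+}\ge\tfrac14T\big(\overline{p^+}\big)^2,\qquad\overline{\ell^-}\le5\,\overline{p^-}. \tag{17}$$

Suppose that $m(t)>C_0\sqrt a$ for all $t\le T$. Then both conditions of Lemma 3 fail for every $d(t)$ with $t<T$. Failure of (i) gives $\ell^+\le6+3\ell^-$. With (17), this yields
$$\overline{\ell^+}\le21,\qquad\overline{\|d\|_1}\le26,\qquad\overline{p^+}\le10q^{24}.$$
Failure of (ii), with $\alpha\ge q^3$, gives $\|d\|_2\le q^{-2}\max(1,\|d\|_1)$.

Call a time $t\le T-2$ *good* if $\|d(t)\|_1\le q^{-4}$ and both $p^+(t)$ and $p^+(t+1)$ are at most $q^{20}$. By Markov's inequality, all but a fraction $50q^4$ of the times $t<T$ are good. At a good time, $\ell^+(t)\le\sqrt{p^+(t)}\,\|d(t)\|_2\le q^4$. Lemma 4 therefore applies, and gives
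$$\ell^-(t)\ge q^3-q^4,\qquad p^-(t+1)\le\tfrac16\big(\ell^-(t)+q^4\big).$$

The first inequality implies $\overline{\ell^-}\ge q^3/2$. The second, with $p^-(0)=0$, implies $\overline{p^-}\le\frac16\overline{\ell^-}+51q^4$. By (17), we then have $\overline{\ell^-}\le1530q^4$. These bounds are incompatible when $a_0$ is small. ∎

We now specialize to the synapses that motivated the question. The balance condition $g=1$ holds at the release probability
$$U^*=\frac{\tau_f}{\tau_r+\tau_f+\tau_r\tau_f}.$$

**Corollary.**

*(a) Let $b=1$ and $U=U^*$. The fixed points are exactly those of the static Hopfield network. As $\tau=\min(\tau_r,\tau_f)\to\infty$,*
$$\alpha_c\sim\frac1{4\ln\tau},\qquad\alpha_c\le\alpha_c^{\rm rest}\le\frac{C}{\ln\tau}.$$

*(b) Let $b=1$, $\tau_f\ge2$ and $U\le1/(\tau_r\tau_f)$. Both capacities exceed a positive absolute constant. Thus $U^*$ maximizes neither of them when $\tau$ is large.*

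*(c) Let $\tau_f=0$ and $\gamma\to\infty$. For $b=1$, both capacities are asymptotic to $1/(2\gamma^2\ln\gamma)$. For the rescaled threshold $b=g$, which restores the static fixed points, both are asymptotic to $1/(4\ln\gamma)$.*

*Proof.* When $\lambda=0$, the steady field is $J(2s-1)$, which is the Hopfield field. In (a), $R=1+\tau_r\tau_f/(\tau_r+\tau_f)$ lies between $\tau/2$ and $1+\tau$, and $Q=R+R^2$. In (b), $R\le5/2$ and $|\lambda|\le3/2$. In (c), the rested start is primed and $R=1+\gamma$. There $\mathrm{SNR}=1/(1+\gamma^2)$ for $b=1$, and $\mathrm{SNR}=1$ for $b=g$. Now apply Theorems 1 and 2. ∎

## 4 Discussion

The fixed points of the network depend on the synapse only through its steady efficacy. Retention also depends on how strongly the synapse can respond before it is depleted. Facilitation can restore the steady efficacy, but it does so by releasing a large share of a small remaining stock. The same share of a full stock gives a spike $R$ times stronger, and this is the origin of the logarithm in (12).

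Instabilities caused by dynamic synapses are well known for finitely many patterns at positive temperature (Pantic et al., 2002; Torres et al., 2007). With finitely many patterns, the memory state is stable in the low temperature limit (Otsubo et al., 2010). The loss found here needs no thermal noise, because the frozen crosstalk of the other patterns supplies the first errors. It also qualifies the conclusion of Matsumoto et al. (2007), reached for sparse patterns, that rescaling the threshold preserves the capacity. In our setting the rescaling preserves the fixed points but not the retention capacity. Recent dynamical mean-field studies treat other forms of plasticity (Del Gaudio et al., 2025; Hara and Kabashima, 2026).

The results have three limitations. First, retention is a stricter requirement than the large stationary overlap used by Mejias and Torres (2009), although static synapses meet it at positive load (Komlós and Paturi, 1988). We prove that the overlap collapses, at loads up to $a_0\,\mathrm{SNR}$. We do not determine whether the network later oscillates, wanders or returns.

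Second, the upper bounds concern large $R$. They do not conflict with the agreement between steady-state theory and simulations at moderate time constants.

Third, the constant in Theorem 2 is not claimed to be sharp, and that theorem does not cover $g>1$. The exact constant for rested, strongly facilitating synapses remains open.
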